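# Shapley Values from k-Additive Games: All Exact Weights and All Exact Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

A common way to approximate the Shapley value is to fit a surrogate game and report the surrogate's values. Pelegrina, Kolpaczki and Hüllermeier proved for $k\le3$ that a $k$-additive least squares fit with the Shapley kernel is exact once all coalitions are observed. Fumagalli, Witter and Musco extended this to every $k$. We determine all objectives with this property for $n$ players and $k\le n-3$. Each coalition may have its own loss, and we assume no convexity, smoothness or symmetry. The exact weights are precisely the Shapley kernel divided by a positive $(k-1)$-additive game. Exact non-quadratic losses exist if and only if $k\ge(2n-1)/3$, where a weighted $\ell_{4/3}$ regression becomes exact. We extend the classification to hierarchical families of interactions and compute the sharp worst-case error of all positive size-dependent weights.

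## 1 Introduction

Additive explanations divide a model's prediction or performance among features or datapoints. If these entities are viewed as players of a cooperative game, the standard division is the Shapley value (Shapley 1953). It depends on all $2^n$ coalition values and usually has to be approximated.

Regression methods fit a simple game to observed coalition values and return the Shapley values of the fit. They are justified by an exactness theorem: on complete data, the fit has the same Shapley values as the given game, however poor the fit is. Pelegrina, Kolpaczki and Hüllermeier (2025, Theorem 4.2) asked how the weights of a $k$-additive fit must be chosen for this to hold. They showed that the Shapley kernel works for $k\le3$ and conjectured that it works for all $k$. Fumagalli, Witter and Musco (2026) proved the conjecture.

These theorems exhibit one exact objective. They leave open whether its weights are forced, and whether its squared loss could be replaced, for instance by a robust one.

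**Contribution.** We replace the sufficient condition by a necessary and sufficient one.

- We classify all exact objectives for $1\le k\le n-3$ (Theorem 4.2). For every $k\ge2$ this gives new exact weights, including weights that treat players unequally.
- We show that least squares is forced exactly when $k<(2n-1)/3$, and we list all exact $\ell_p$ regressions (Corollary 4.4).
- We extend the classification to hierarchical families of interactions. A non-quadratic loss can be exact if and only if any three omitted interactions share two players (Theorem 4.5 and Corollary 4.6).
- We match the new weights to the sampling distribution (Proposition 4.7) and give the sharp error of size-dependent weights (Theorem 5.1).

## 2 Related Work

Charnes et al. (1988) solved the additive least squares problem for size-dependent weights and obtained the Shapley value as a special case. For $k=1$ and such weights, the uniqueness of the kernel can be read off their formula. Ruiz, Valenciano and Zarzuelo (1998) studied the resulting family of values, and Faigle and Grabisch (2016) showed that every linear value solves some least squares problem. *KernelSHAP* (Lundberg and Lee 2017) and *Leverage SHAP* (Musco and Witter 2025) approximate the additive problem by sampling.

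Interactions enter the surrogate in $k_{ADD}$-SHAP (Pelegrina, Duarte and Grabisch 2023) and in *SVA*$k_{\text{ADD}}$ (Pelegrina, Kolpaczki and Hüllermeier 2025). Closest to our work is *PolySHAP* (Fumagalli, Witter and Musco 2026, Theorem 4.3 and Proposition 4.6), which proves exactness for any set of interaction terms. *OddSHAP* (Fumagalli et al. 2026) does the same in the Fourier basis. Both vary the surrogate and keep the squared loss and the Shapley kernel. Liu et al. (2026) analyze the first-order variance of such estimators, and Uribarri and Matakos (2026) count the evaluations needed when the game itself has bounded order. Li et al. (2026) use additive $\ell_p$ fits to define attributions other than the Shapley value. We know of no earlier classification of the exact objectives.

Several of our tools are classical. A least squares fit preserves a linear functional whose representer lies in the span of the regressors; see Kruskal (1968) and, for double robustness, Robins et al. (2007). Deducing a loss from its minimizer goes back to Gauss's characterization of the normal law (see Teicher 1961). Our finite difference argument is the one behind the Darmois–Skitovich theorem (see Kagan, Linnik and Rao 1973). Lemma A.1(a) is the real analogue of the duality of Reed–Muller codes.

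## 3 The Shapley Value and k-Additivity

### 3.1 Cooperative Games and the Shapley Kernel

A game on $N=\{1,\dots,n\}$ is a function $\nu:\mathcal P(N)\to\mathbb R$. Its Shapley values are
$$\phi_i(\nu)=\sum_{A\subseteq N\setminus\{i\}}\frac{|A|!\,(n-|A|-1)!}{n!}\,[\nu(A\cup\{i\})-\nu(A)].$$
They are linear in $\nu$ and sum to $\nu(N)-\nu(\emptyset)$.

Let $\Omega=\mathcal P(N)\setminus\{\emptyset,N\}$. The *Shapley kernel* is $w_A^*=\binom{n-2}{|A|-1}^{-1}$ for $A\in\Omega$. Let $x_i(A)$ be $1$ if $i\in A$ and $0$ otherwise. Then
$$\phi_i(\nu)-\phi_j(\nu)=\frac1{n-1}\sum_{A\in\Omega}w_A^*\,(x_i-x_j)(A)\,\nu(A).\tag{1}$$
Indeed, $\nu(A)$ cancels on the left if $A$ contains both players or neither. If $i\in A$, $j\notin A$ and $|A|=a$, its coefficient is $[(a-1)!(n-a)!+a!(n-a-1)!]/n!=w_A^*/(n-1)$.

### 3.2 Interactions and k-Additivity

The monomials $x^B=\prod_{i\in B}x_i$ with $B\subseteq N$ form a basis of the space of games. A game is *$k$-additive* if it is a combination of monomials with $|B|\le k$. Equivalently, its Shapley interactions above order $k$ vanish (Grabisch 1997). The $0$-additive games are the constants.

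For a family $\mathcal E\subseteq\mathcal P(N)$, let $G(\mathcal E)$ be the span of $\{x^B:B\in\mathcal E\}$. The empty family spans $\{0\}$. A family is *down-closed* if it contains all subsets of its members. A *frontier* is a down-closed family that contains all singletons.

## 4 Exact k-Additive Approximation

### 4.1 The k-Additive Optimization Problem with General Losses

A *loss* is a lower semicontinuous function $L:\mathbb R\to[0,\infty)$ with $L(0)=0$ and $\liminf_{|t|\to\infty}L(t)>0$. This covers positive multiples of $|t|^p$ for all $p>0$, and of the quantile, Huber, Cauchy and Tukey losses.

**Definition 4.1.** An *objective* assigns a loss $L_A$ to each $A\in\Omega$. Its $k$-additive optimization problem for a game $\nu$ is
$$\min_{g\ k\text{-additive}}\ \sum_{A\in\Omega}L_A\big(\nu(A)-g(A)\big)\qquad\text{s.t.}\quad g(N)-g(\emptyset)=\nu(N)-\nu(\emptyset).$$
The objective is *exact* if, for every game $\nu$, a minimizer exists and every minimizer $g$ satisfies $\phi(g)=\phi(\nu)$.

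With $L_A(t)=w_At^2$, this is the problem of Pelegrina, Kolpaczki and Hüllermeier, whose output $I_i^k$ is $\phi_i(g)$. PolySHAP instead imposes both $g(\emptyset)=\nu(\emptyset)$ and $g(N)=\nu(N)$. All numbered results below, and their proofs, hold under either constraint.

### 4.2 Exactness Through Choice of Weights and Losses

**Theorem 4.2.** *Let $1\le k\le n-3$ and $m=n-k-1$. An objective is exact if and only if each $L_A$ is differentiable, each $L_A'$ is an increasing bijection of $\mathbb R$, and*
$$(L_A')^{-1}(y)=\frac1{w_A^*}\sum_{d=1}^{\lfloor (n-2)/m\rfloor}(-1)^{(d-1)|A|}\,\rho_d(A)\,y^d\qquad(A\in\Omega,\ y\in\mathbb R),\tag{2}$$
*where each $\rho_d$ is an $(n-2-dm)$-additive game.*

The proof is in Appendix A. Strict convexity and differentiability are conclusions of the theorem. The previously known exact objective is the case in which $\rho_1$ is constant and all other $\rho_d$ vanish.

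**Corollary 4.3 (all weights).** *Let $1\le k\le n-3$. Least squares with weights $w_A\ge0$ is exact if and only if*
$$w_A=\frac{w_A^*}{\rho(A)}\qquad(A\in\Omega)$$
*for a $(k-1)$-additive game $\rho$ that is positive on $\Omega$. These weights are also exact for $k>n-3$.*

**Proof.** If $w_A=0$, the zero surrogate is optimal for the indicator game of $A$, whose Shapley vector is nonzero by (1). For positive weights, $(L_A')^{-1}(y)=y/(2w_A)$, and Theorem 4.2 applies with $n-2-m=k-1$.

For sufficiency at any $k$, let $r=\nu-g$ be the optimal residual. The game $\rho\,(x_i-x_j)$ is $k$-additive and vanishes at $\emptyset$ and $N$. Optimality in this direction gives $\sum_\Omega w^*(x_i-x_j)\,r=0$. By (1), all $\phi_i(r)$ are equal, and by the constraint they sum to zero. ∎

For example, $w_A^*/|A|$ and the asymmetric weights $w_A^*/(1+x_1(A))$ are exact for $k\ge2$. The weights $w_A^*/(|A|(n-|A|))$ are exact for $k\ge3$.

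**Corollary 4.4 (all losses).** *Let $1\le k\le n-3$ and $m=n-k-1$.*

1. *For $p>0$ and $w_A>0$, the losses $w_A|t|^p$ are exact if and only if $p=1+1/d$ for an odd positive integer $d\le(n-2)/m$, and $w_A=(w_A^*/\rho(A))^{1/d}$ for an $(n-2-dm)$-additive game $\rho$ that is positive on $\Omega$.*
2. *An exact objective other than weighted least squares exists if and only if $k\ge(2n-1)/3$.*
3. *No exact objective uses an absolute, quantile, Huber, Cauchy or Tukey loss, even on a single coalition.*

**Proof.** For 1, differentiability forces $p>1$. Then
$$(L_A')^{-1}(y)=\operatorname{sgn}(y)\,|y/(pw_A)|^{1/(p-1)},$$
which is a polynomial exactly when $d=1/(p-1)$ is an odd integer. Compare with (2).

For 2, a nonlinear increasing polynomial has degree at least 3. By (2) this requires $3m\le n-2$, which is $k\ge(2n-1)/3$. Conversely, in that range part 1 applies with $d=3$ and $\rho=1$.

For 3, none of these losses has a derivative that is a bijection of $\mathbb R$. ∎

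For instance, with $n=8$ players, the $5$-additive fit that minimizes
$$\sum_{A\in\Omega}\binom{6}{|A|-1}^{-1/3}|\nu(A)-g(A)|^{4/3}$$
has exactly the Shapley values of $\nu$, for every game $\nu$. For $n=8$ and $k\le4$, only least squares has this property.

The range $k\le n-3$ cannot be enlarged in general. Appendix B gives further exact weights for $k=n-2$ and even $n$.

### 4.3 Exactness for General Frontiers

We now let the surrogate in Definition 4.1 range over $G(\mathcal K)$ for a frontier $\mathcal K$. Call a set *omitted* if it is not in $\mathcal K$, and define
$$\mathcal K_d=\big\{B\subseteq N:\ |(C_1\cap\dots\cap C_d)\setminus B|\ge2\ \text{ for all omitted }C_1,\dots,C_d\big\}.$$
The $C_l$ need not be distinct. These families are down-closed and decrease with $d$.

**Theorem 4.5.** *Let $\mathcal K$ be a frontier whose members have at most $n-3$ players. An objective is exact for $G(\mathcal K)$ if and only if each $L_A$ is differentiable, each $L_A'$ is an increasing bijection of $\mathbb R$, and*
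$$(L_A')^{-1}(y)=\frac1{w_A^*}\sum_{d=1}^{n-2}(-1)^{(d-1)|A|}\,\rho_d(A)\,y^d\qquad\text{with }\rho_d\in G(\mathcal K_d).\tag{3}$$

This is also proved in Appendix A.

**Corollary 4.6.** *Let $\mathcal K$ be as in Theorem 4.5.*

1. *Least squares with the Shapley kernel is the only exact objective, up to a common factor, if and only if every player belongs to an omitted pair.*
2. *An exact objective other than weighted least squares exists if and only if any three omitted sets share at least two players. In that case $|\mathcal K|\ge\frac34\,2^n$.*

**Proof.** Suppose every player belongs to an omitted pair. Then $\mathcal K_1=\{\emptyset\}$. Moreover $\mathcal K_2$ is empty, because there are two distinct omitted pairs. So (3) leaves only a constant $\rho_1$. If instead player $i$ belongs to no omitted pair, then $\{i\}\in\mathcal K_1$, and $\rho_1=1+x_i$ gives another exact objective.

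A nonlinear increasing polynomial in (3) requires $\mathcal K_d$ to be nonempty for some $d\ge3$. Hence $\emptyset\in\mathcal K_3$, which is the stated intersection condition. Conversely, that condition allows $\rho_3=1$ with all other $\rho_d=0$. Finally, Frankl (1976) proved that a family of subsets of an $n$-set in which any three members share at least two elements has at most $2^{n-2}$ members. Apply this to the omitted sets. ∎

### 4.4 Choosing the Weights Under Sampling

The exact weights all give the same Shapley values on complete data, but they differ on a sample. Draw $A_1,\dots,A_T$ independently from a positive distribution $\pi$ on $\Omega$. Let $\hat\phi$ be the Shapley vector of a $k$-additive game that minimizes
$$\sum_{t=1}^T\frac{w_{A_t}}{\pi_{A_t}}\big(\nu(A_t)-g(A_t)\big)^2$$
under the constraint. Let $r_w$ be the residual of the fit with weights $w$ on complete data.

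**Proposition 4.7.** *Let $\pi_A=\sigma(A)/\binom n{|A|}$ for a $(k-1)$-additive game $\sigma$, and let $w$ be as in Corollary 4.3. As $T\to\infty$, the vector $\sqrt T(\hat\phi-\phi(\nu))$ converges in distribution to a centered Gaussian with total variance*
$$\frac1{n-1}\sum_{A\in\Omega}\frac{w_A^*}{\sigma(A)}\,r_w(A)^2.$$
*The choice $w=w^*/\sigma$ minimizes this variance for all games at once. It is strictly better than $w^*$ whenever the two fits differ on $\Omega$.*

The proof is in Appendix B. A constant $\sigma$ gives the distribution of Leverage SHAP. The first-order expansion and the variance criterion are those of Liu et al. (2026), whose estimator adds a correction term to a variance-optimal surrogate. Corollary 4.3 shows that, for these distributions, the optimal $k$-additive surrogate is exact without such a term.

## 5 Evaluation of Inexact Weights

For weights that depend only on coalition size, we can quantify the failure of exactness. It is governed by the distance of $w^*/w$ from the polynomials of degree at most $k-1$.

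**Theorem 5.1.** *Let $n\ge2$ and $1\le k\le n$. Let $w_A=w_A^*/\tau_{|A|}$ with arbitrary $\tau_1,\dots,\tau_{n-1}>0$, and put*
$$\varepsilon_k=\min_{\deg q\le k-1}\ \sum_{a=1}^{n-1}\frac{(\tau_a-q(a))^2}{\tau_a}.$$
*For every game $\nu$, the $k$-additive least squares fit $g$ satisfies*
$$\|\phi(g)-\phi(\nu)\|_2^2\le\frac{\varepsilon_k}{(n-1)^2}\sum_{A\in\Omega}w_A\big(\nu(A)-g(A)\big)^2.$$
*If $\varepsilon_k>0$, some game attains equality with both sides positive.*

The proof is in Appendix B. As an application, consider the equal weights of the original $k_{ADD}$-SHAP. Here
$$\tau_a=\binom{n-2}{a-1}^{-1}=(n-1)\int_0^1t^{a-1}(1-t)^{n-1-a}\,dt.$$
For $j\le n-2$, the $j$-th forward difference at $a=1$ is $(n-1)\int_0^1(2t-1)^j(1-t)^{n-2-j}\,dt$. This is positive for the even $j\in\{n-3,n-2\}$. Hence $\varepsilon_k>0$, and equal weights are inexact for every $k\le n-3$.

## 6 Conclusion

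We determined the objectives under which a $k$-additive surrogate preserves the Shapley value. At the low orders used in practice, the squared loss is forced, while the weights are free up to a positive $(k-1)$-additive divisor. Other losses become exact at $k=\lceil(2n-1)/3\rceil$.

**Limitations and future work.** The classification concerns sums of nonnegative losses of the residuals. It does not cover negative weights, losses that depend on the observed and fitted values separately, or necessity for $k\ge n-2$. The non-quadratic objectives need exponentially many parameters, so their interest is structural. Proposition 4.7 is asymptotic, and we have not tested the new weights experimentally.

## Appendix A: Theoretical Analysis

We prove Theorem 4.5 and then deduce Theorem 4.2. We use the following notation, where $\mathcal E$ is a nonempty down-closed family.

- $\chi(A)=(-1)^{|A|}$, $M=|\Omega|$, and $\sum_\Omega f=\sum_{A\in\Omega}f(A)$.
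- $G_0(\mathcal E)=\{f\in G(\mathcal E):f(\emptyset)=f(N)=0\}$.
- $\mathcal E^\vee=\{B\subseteq N:N\setminus B\notin\mathcal E\}$.
- $\mathcal E^+=\{S\subseteq N:|S\setminus B|\le1\text{ for some }B\in\mathcal E\}$.

Both $\mathcal E^\vee$ and $\mathcal E^+$ are down-closed. Toggling a player outside $B$ shows that
$$\sum_{A\subseteq N}\chi(A)\,x^B(A)=0\qquad\text{for }B\ne N.\tag{4}$$

**Lemma A.1.**

*(a) With respect to $\sum_{A\subseteq N}f(A)g(A)$, the orthogonal complement of $G(\mathcal E)$ is $\chi\,G(\mathcal E^\vee)$. If $y:\Omega\to\mathbb R$ satisfies $\sum_\Omega yf=0$ for all $f\in G_0(\mathcal E)$, then $y=\chi u$ on $\Omega$ for some $u\in G(\mathcal E^\vee)$.*

*(b) The games $(x_i-x_j)x^B$ with $i,j\in N$ and $B\in\mathcal E$ span $G_0(\mathcal E^+)$.*

**Proof.** (a) If $B\in\mathcal E$ and $B'\in\mathcal E^\vee$, then $B\cup B'\ne N$. Otherwise $N\setminus B'$ would be a subset of $B$ and would lie in $\mathcal E$. So the two spaces are orthogonal by (4). Their dimensions add up to $|\mathcal E|+|\mathcal E^\vee|=2^n$.

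The functional $f\mapsto\sum_\Omega yf$ on $G(\mathcal E)$ vanishes whenever $f(\emptyset)=f(N)=0$. It is therefore a linear combination of these two evaluations. Hence $y$ can be extended to $\emptyset$ and $N$ so that it is orthogonal to $G(\mathcal E)$, and the first claim applies.

(b) Let $Z$ be the span. Clearly $Z\subseteq G_0(\mathcal E^+)$. Every $S\in\mathcal E^+$ with $|S|\ge2$ has the form $B\cup\{j\}$ with $j\notin B$ and $\emptyset\ne B\in\mathcal E$. For $i\in B$ we have
$$x^B-x^S=(x_i-x_j)x^B\in Z.$$
Also $x_i-x_1\in Z$ for all $i$. By induction on $|S|$, every nonconstant monomial $x^S$ with $S\in\mathcal E^+$ is congruent to $x_1$ modulo $Z$. A game in $G_0(\mathcal E^+)$ has no constant term and its coefficients sum to zero, so it lies in $Z$. ∎

**Proof of Theorem 4.5.** Let $\mathcal W=\mathcal K^\vee$, the family of complements of omitted sets. By assumption it contains all sets of size at most two.

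**Sufficiency.** Each $L_A$ is continuous and tends to infinity as $|t|\to\infty$. The feasible residuals form a nonempty affine subspace of $\mathbb R^\Omega$, so a minimizer $g$ exists.

For any minimizer, put $r=\nu-g$ and $y(A)=L_A'(r(A))$. All directions $f\in G_0(\mathcal K)$ are feasible, so $\sum_\Omega yf=0$ for these $f$. By Lemma A.1(a), $y=\chi u$ on $\Omega$ with $u\in G(\mathcal W)$. Substituting into (3) gives
$$w^*r=\chi\sum_d\rho_d\,u^d\qquad\text{on }\Omega.$$
The game $\rho_du^d$ is a combination of monomials on sets $B\cup(N\setminus C_1)\cup\dots\cup(N\setminus C_d)$, with $B\in\mathcal K_d$ and all $C_l$ omitted. Each such set misses at least two players. Hence $(x_i-x_j)\rho_du^d$ does not involve $x^N$. Since $x_i-x_j$ vanishes at $\emptyset$ and $N$, equation (4) gives $\sum_\Omega w^*(x_i-x_j)r=0$. By (1), all $\phi_i(r)$ are equal. They sum to zero by the constraint, so $\phi(g)=\phi(\nu)$.

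**Necessity.** Assume the objective is exact, and let $U=G_0(\mathcal W)$. By Lemma A.1(a),
$$\sum_\Omega\chi\,u\,g=0\qquad\text{for all }u\in U,\ g\in G(\mathcal K).\tag{5}$$
The space $U$ separates coalitions:
$$\text{for distinct }A,B\in\Omega\text{ there is }u\in U\text{ with }u(A)=1\text{ and }u(B)=0.\tag{6}$$
To see this, take $u=x_i(1-x_j)$ with $i\in A$ and $j\notin A$. Choose $i\in A\setminus B$ if $A\not\subseteq B$, and $j\in B\setminus A$ otherwise.

*Step 1: every loss grows superlinearly.* Fix an inner product on $U$, and let $e_A\in U$ represent the functional $u\mapsto\chi(A)u(A)$. By (6), these vectors are nonzero and pairwise non-parallel. So there is $\theta\in(0,1)$ with $|\langle e_A,e_B\rangle|\le\theta\|e_A\|\|e_B\|$ for all $A\ne B$.

Fix $A\in\Omega$ and $t\in\mathbb R$. Let $r$ be an optimal residual for the game that equals $t$ at $A$ and $0$ elsewhere. The zero surrogate is feasible, so
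$$\sum_{B\in\Omega}L_B(r(B))\le L_A(t).\tag{7}$$
Put $\ell_B=|r(B)|\,\|e_B\|$ and $\Lambda=\sum_{B\in\Omega}\ell_B$. Exactness gives $\phi(r)=0$. For any $B\in\Omega$, equation (1) with $i\in B$ and $j\notin B$ then yields $w_B^*|r(B)|\le\sum_{B'\ne B}w_{B'}^*|r(B')|$. Hence there is $\delta\in(0,1)$, independent of $A$ and $t$, with
$$\Lambda-\ell_B\ge\delta\Lambda\qquad\text{for all }B\in\Omega.\tag{8}$$
By (5), $\sum_Br(B)e_B=te_A$. Taking the inner product with $e_A/\|e_A\|$ and using (8), we get
$$|t|\,\|e_A\|\le\ell_A+\theta(\Lambda-\ell_A)\le\kappa\Lambda,\qquad\kappa:=1-(1-\theta)\delta<1.\tag{9}$$

Let $\beta=\min_A\liminf_{|t|\to\infty}L_A(t)$, which is positive. Suppose $\beta<\infty$. Choose $A$ and a sequence with $|t|\to\infty$ and $L_A(t)\to\beta$. Then $\Lambda\to\infty$ by (9). By (8), the two largest $\ell_B$ are both at least $\delta\Lambda/M$. So the left side of (7) has limit inferior at least $2\beta$, a contradiction. Thus $\beta=\infty$, and all sublevel sets of the losses are bounded.

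Choose $\alpha\in(0,1)$ close to $1$, and then $c_0$ large, such that
$$\kappa':=\kappa M^{1-\alpha}\Big(\frac{M+c_0}{1+c_0}\Big)^\alpha<1.$$
For $c\ge c_0$, define the finite number
$$R(c)=\sup\Big\{\frac{|t|\,\|e_A\|}{(1+L_A(t))^\alpha}:A\in\Omega,\ L_A(t)\le c\Big\}.$$
Suppose $c_0<L_A(t)\le c$. By (7), every $L_B(r(B))$ is at most $c$. Then (9), concavity and (7) give
$$|t|\,\|e_A\|\le\kappa R(c)\sum_B\big(1+L_B(r(B))\big)^\alpha\le\kappa R(c)M^{1-\alpha}\big(M+L_A(t)\big)^\alpha\le\kappa'R(c)\big(1+L_A(t)\big)^\alpha.$$
So $R(c)\le\max\{R(c_0),\kappa'R(c)\}$, which forces $R(c)\le R(c_0)$. As $c$ is arbitrary, $|t|\,\|e_A\|\le R(c_0)(1+L_A(t))^\alpha$ for all $A$ and $t$. Since $\alpha<1$, it follows that $L_A(t)/|t|\to\infty$ as $|t|\to\infty$.

*Step 2: a functional equation.* By Step 1 and lower semicontinuity, $t\mapsto L_A(t)-yt$ attains its minimum for every $y\in\mathbb R$. Given $u\in U$, let $\nu(A)$ be any such minimizer for $y=\chi(A)u(A)$, and set $\nu(\emptyset)=\nu(N)=0$. For every $g\in G(\mathcal K)$,
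$$\sum_{A\in\Omega}L_A(\nu(A)-g(A))\ge\sum_{A\in\Omega}L_A(\nu(A))-\sum_\Omega\chi ug=\sum_{A\in\Omega}L_A(\nu(A)),$$
by (5). So the zero surrogate is optimal, and exactness gives $\phi(\nu)=0$.

By (6), $\chi(A)u(A)$ takes every real value as $u$ ranges over $U$. By (1), changing a game at a single $A\in\Omega$ changes its Shapley vector. Hence the minimizer of $L_A(t)-yt$ is unique for every $A$ and $y$. Call it $h_A(y)$. Equation (1) now gives
$$\sum_{A\in\Omega}w_A^*\,(x_i-x_j)(A)\,h_A\big(\chi(A)u(A)\big)=0\qquad(u\in U,\ i,j\in N).\tag{10}$$

We record four properties of $h_A$.

- We have $h_A(0)=0$, because $0$ minimizes $L_A$.
- It is nondecreasing. Adding the optimality inequalities at $y$ and $y'$ gives $(y'-y)(h_A(y')-h_A(y))\ge0$.
- It is continuous. If $y_l\to y$, then $h_A(y_l)$ is bounded by monotonicity. By lower semicontinuity each limit point minimizes $L_A(t)-yt$, so it equals $h_A(y)$.
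- It is not identically zero, since otherwise $L_A(1)\ge y$ for all $y$.

*Step 3: each $h_A$ is a polynomial.* Fix $A\in\Omega$ and a step $s>0$, and take $i\in A$ and $j\notin A$ in (10). For each $B\in\Omega\setminus\{A\}$, use (6) to choose $u_B\in U$ with $\chi(A)u_B(A)=s$ and $u_B(B)=0$.

Apply the $M-1$ commuting difference operators $F(u)\mapsto F(u+u_B)-F(u)$ to (10). The operator for $B$ annihilates the term of $B$, so only the term of $A$ remains. Thus the $(M-1)$-th difference of $h_A$ with step $s$ vanishes identically.

Consequently $h_A$ agrees with a polynomial on each grid $2^{-l}\mathbb Z$. These polynomials agree on $\mathbb Z$, so they coincide. By continuity, $h_A$ is that polynomial.

*Step 4: the coefficients.* Since $h_A(0)=0$, we can write
$$h_A(y)=\frac1{w_A^*}\sum_{d\ge1}\chi(A)^{d-1}\rho_d(A)\,y^d$$
with finitely many nonzero functions $\rho_d:\Omega\to\mathbb R$. Replace $u$ by $\lambda u$ in (10) and compare coefficients of $\lambda^d$. This gives
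$$\sum_\Omega\chi\,\rho_d\,(x_i-x_j)\,u^d=0\qquad(u\in U).\tag{11}$$
Equation (11) extends to all $u\in G(\mathcal W)$. Indeed, the game
$$u-u(\emptyset)(1-x_i)(1-x_j)-u(N)\,x_ix_j$$
lies in $U$ and agrees with $u$ wherever $x_i\ne x_j$.

Insert $u=\sum_{l=1}^d\lambda_lx^{B_l}$ with $B_l\in\mathcal W$, and extract the coefficient of $\lambda_1\cdots\lambda_d$. We obtain
$$\sum_\Omega\chi\,\rho_d\,(x_i-x_j)\,x^{B}=0\qquad\text{for all }B\in\mathcal W_d,$$
where $\mathcal W_d$ is the down-closed family of unions of $d$ members of $\mathcal W$. By Lemma A.1(b), $\chi\rho_d$ annihilates $G_0(\mathcal W_d^+)$. By Lemma A.1(a), $\rho_d$ agrees on $\Omega$ with a game in $G((\mathcal W_d^+)^\vee)$.

A set $B$ lies in $(\mathcal W_d^+)^\vee$ exactly when $N\setminus B$ has at least two players outside every union $(N\setminus C_1)\cup\dots\cup(N\setminus C_d)$ with omitted $C_l$. This is the definition of $\mathcal K_d$. All sets $N\setminus\{i\}$ are omitted, so $\mathcal K_d$ is empty for $d\ge n-1$. Hence $h_A$ equals the right side of (3).

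*Step 5: recovering the loss.* As a nonconstant nondecreasing polynomial, $h_A$ is an increasing bijection of $\mathbb R$ with a continuous inverse. Every $t$ minimizes $t'\mapsto L_A(t')-h_A^{-1}(t)\,t'$. For $t<t'$, this gives
$$h_A^{-1}(t)\le\frac{L_A(t')-L_A(t)}{t'-t}\le h_A^{-1}(t').$$
So $L_A$ is differentiable and $L_A'=h_A^{-1}$. ∎

**Proof of Theorem 4.2.** Take $\mathcal K=\{B:|B|\le k\}$. The omitted sets are the complements of sets of size at most $m$. The least possible value of $|(C_1\cap\dots\cap C_d)\setminus B|$ is therefore $\max\{0,\,n-|B|-dm\}$. Hence $\mathcal K_d=\{B:|B|\le n-2-dm\}$, and (3) becomes (2). ∎

## Appendix B: Sampling and Further Weights

### B.1 Proof of Proposition 4.7

Write $w=w^*/\rho$ and $r=r_w$. Define
$$\langle f,f'\rangle=\sum_\Omega wff',\qquad\langle f,f'\rangle_T=\frac1T\sum_{t=1}^T\Big(\frac{wff'}{\pi}\Big)(A_t).$$
Let $V$ be the space of feasible directions, restricted to $\Omega$. Let $\Delta$ be the sampled fit minus the complete fit. The normal equations state that $\langle r,v\rangle=0$ and $\langle\Delta,v\rangle_T=\langle r,v\rangle_T$ for all $v\in V$.

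By the first equation, $\langle r,v\rangle_T$ is an average of centered independent terms, so it is $O_P(T^{-1/2})$. The empirical form converges to the positive definite form $\langle\cdot,\cdot\rangle$. Hence $\Delta=O_P(T^{-1/2})$ on $\Omega$, and
$$\langle\Delta,v\rangle=\langle r,v\rangle_T+o_P(T^{-1/2}).$$

Put $z_i=x_i-\frac1n\sum_jx_j$, so that $\rho z_i\in V$. By exactness, $\hat\phi-\phi(\nu)=\phi(\Delta)$, and the entries of this vector sum to zero. Averaging (1) over $j$ gives
$$(n-1)\phi_i(\Delta)=\langle\Delta,\rho z_i\rangle=\frac1T\sum_{t=1}^T\Big(\frac{w^*z_i\,r}{\pi}\Big)(A_t)+o_P(T^{-1/2}).$$
The central limit theorem yields a centered Gaussian with total variance $(n-1)^{-2}\sum_\Omega(w^*)^2\|z\|^2r^2/\pi$. Since
$$w_A^*\|z(A)\|^2=w_A^*\,\frac{|A|(n-|A|)}n=\frac{n-1}{\binom n{|A|}},$$
this is the stated expression. Up to the factor $1/(n-1)$, it is the least squares objective with weights $w^*/\sigma$, evaluated at a feasible residual. Its unique minimizer on $\Omega$ is $r_{w^*/\sigma}$. ∎

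### B.2 Proof of Theorem 5.1

Let $q$ attain $\varepsilon_k$, and regard $\tau$ and $q$ as functions of $|A|$.

*Upper bound.* Put $r=\nu-g$, $\eta=\phi(r)$ and $b=\sum_i\eta_ix_i$. Since $\sum_i\eta_i=0$, equation (1) gives $(n-1)\|\eta\|^2=\sum_\Omega w\tau br$. The game $qb$ is $k$-additive and vanishes at $\emptyset$ and $N$, so optimality gives $\sum_\Omega wqbr=0$. Moreover,
$$\sum_{|A|=a}b(A)^2=\Big[\binom{n-1}{a-1}-\binom{n-2}{a-2}\Big]\|\eta\|^2=\binom{n-2}{a-1}\|\eta\|^2.$$
By the Cauchy–Schwarz inequality,
$$(n-1)^2\|\eta\|^4=\Big(\sum_\Omega w(\tau-q)br\Big)^2\le\varepsilon_k\|\eta\|^2\sum_\Omega wr^2.$$
This proves the bound.

*Sharpness.* Let $\varepsilon_k>0$, which implies $k\le n-2$. Optimality of $q$ means that
$$\sum_{a=1}^{n-1}\frac{\tau_a-q(a)}{\tau_a}\,f(a)=0\qquad\text{for all polynomials }f\text{ with }\deg f\le k-1.\tag{12}$$
Let $\nu=(\tau-q)(x_1-x_2)$ on $\Omega$, with $\nu(\emptyset)=\nu(N)=0$. For $|B|\le k$, the sum $\sum_{|A|=a}(x_1-x_2)(A)\,x^B(A)$ vanishes unless $B$ contains exactly one of the players $1,2$. In that case it equals
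$$\pm\binom{n-1-|B|}{a-|B|}=\pm\binom{n-2}{a-1}\prod_{l=1}^{|B|-1}\frac{a-l}{n-1-l}.$$
By (12), $\sum_\Omega w\nu x^B=0$ for all $|B|\le k$, so the zero surrogate is optimal. Its objective value is $2\varepsilon_k$. By (1), and by (12) with $f=q$,
$$\phi_1(\nu)-\phi_2(\nu)=\frac2{n-1}\sum_{a=1}^{n-1}(\tau_a-q(a))=\frac{2\varepsilon_k}{n-1}.$$
Thus $\|\phi(\nu)\|^2\ge2\varepsilon_k^2/(n-1)^2$, which matches the upper bound. ∎

### B.3 The Order k = n − 2

Let $n\ge4$ be even, let $k=n-2$, and use the constraint of Definition 4.1. Let $\rho$ equal $3/2$ at $\{1\}$, $1/2$ at $N\setminus\{1\}$, and $1$ elsewhere. We show that $w=w^*/\rho$ is exact, although it is not of the form in Corollary 4.3.

By Lemma A.1(a), an optimal residual satisfies $wr=\chi u$ on $\Omega$ for a $1$-additive game $u$. The constant direction is feasible, so $\sum_\Omega\chi u=0$. Then (4) gives $u(\emptyset)+u(N)=0$, and hence $u(N\setminus A)=-u(A)$ for all $A$. So $\chi u(x_i-x_j)$ takes equal values on complementary coalitions, and
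$$\sum_\Omega w^*(x_i-x_j)r=\sum_\Omega\rho\,\chi u(x_i-x_j)=\sum_\Omega\chi u(x_i-x_j)=0$$
by (4). Exactness follows from (1) and the constraint.

On the other hand, the sum of $\chi\rho$ over the $(n-2)$-dimensional subcube $\{A:1\in A,\ 2\notin A\}\subseteq\Omega$ is $-1/2$. This sum is zero for every $(n-3)$-additive game. So $\rho$ does not agree on $\Omega$ with any $(k-1)$-additive game.
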